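# Public Forecasts for Many Decision Makers from Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-unbiased prediction lets one public forecast of a $d$-dimensional adversarial state serve many best-responding agents, provided that the forecaster sees the whole state after each round. We ask what survives when it sees only what the agents experience. For $n$ known agents with $K$ actions each and bounded linear utilities, we give an efficient forecaster that asks one agent per round for its realized utility and guarantees every agent $\widetilde O(\sqrt{dKT})$ swap regret, with logarithmic dependence on $n$. The factor $\sqrt d$ is necessary for forecasts that lie in the state space, even when $K=2$ and all agents report. For $0/1$ combinatorial action sets with rewards in $[-1,1]^d$, we obtain oracle-efficient $\widetilde O(\mathrm{poly}(d)\sqrt T)$ regret conditional on polynomially many events.

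These rates cannot come from unbiasedness, which we show costs $\Omega(T^{2/3})$ under this feedback. In the combinatorial setting we identify its replacement. The bias about each action can be held to a fraction $\rho$ of the margin by which the forecasts advised against that action, plus $\widetilde O(\mathrm{poly}(d)\sqrt{T/\rho})$. For $T^{-1/3}\le\rho\le1/2$, this dependence on $T$ and $\rho$ is optimal up to logarithms.

## 1. Introduction

When many people make decisions in the same changing environment, it is convenient to let one forecaster do the learning for all of them. The forecaster announces the next state, and everyone acts as if the announcement were right. Noarov, Ramalingam, Roth and Xie (2025) showed that this works even against an adversary. Their forecasts are unbiased conditional on a given collection of events. For suitable events, every best-responding agent then has swap regret or conditional regret of order $\sqrt T$. Their running example is a service that forecasts road congestion for commuters.

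That service is told the congestion on every road each evening. A real one learns about traffic from its users, who drive only where the forecast sends them. To learn about a neglected road, it must publish a forecast that makes the road attractive. Everyone sees this forecast, including commuters who are misled by it and have no use for the information. Paying for information in this way typically raises regret from $\sqrt T$ to $T^{2/3}$. We therefore ask:

*Can one public forecast, informed only by the experience of the agents who follow it, still give all of them $\sqrt T$ regret?*

For known agents with linear utilities it can, because harm and information come together. Suppose that forecasting $\hat s$ hurts an agent when the state is $s$. Then the two states disagree about the utility of an action that this agent takes under one of them, so publishing that one helps tell them apart. We turn this observation into an algorithm as follows.

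---

**Recipe**

1. Express each desired guarantee as a *test* that a correct forecast would pass. Let each test *claim* a state, and make it bet on its claim.
2. Randomize the forecast so that either the tests nearly pass under their own claims, or some agent takes an action on which the claims disagree. Poll that agent and settle the bets.

---

### 1.1. Our Contributions

Section 2 gives a general algorithm that reduces the online problem to the one-round task in the second step of the recipe. We then solve that task in two settings. In both, the learner knows the horizon and the agents, and the adversary is adaptive but does not see the current realized forecast.

**Swap Regret for Many Agents.** Take any convex compact state space and $n$ agents with $K$ actions each. One number of feedback per round suffices for swap regret $O(\sqrt{dKT\log(nK/\beta)})$ for all agents, with probability $1-\beta$ (Theorem 3.3). Up to logarithms, this is $\sqrt d$ times the full-information bound of Noarov et al. We do not assume that every action can be induced by some forecast.

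**The Price of a Public Forecast.** If forecasts must lie in the state space, two-action agents can be forced to suffer $\Omega(\sqrt{dT})$ regret (Theorem 3.4). On the same instance, either full information or private learning removes the polynomial dependence on $d$.

**Online Combinatorial Optimization.** In the combinatorial setting of Noarov et al., we obtain $\widetilde O(\mathrm{poly}(d)\sqrt T)$ conditional regret with polynomially many oracle calls. The learner observes only the total reward of one agent per round (Theorem 4.2).

**Unbiasedness up to the Margin.** The same algorithm bounds the bias about every action, played or not, by $\rho$ times its cumulative predicted suboptimality plus $\widetilde O(\mathrm{poly}(d)\sqrt{T/\rho})$. For $\rho\le1/2$, the additive term must be $\Omega(\min\{\sqrt{T/\rho},T^{2/3}\})$, even in dimension one (Theorem 4.5). Ordinary unbiasedness is the case $\rho=0$.

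We do not claim that the dependence on $K$ in Theorem 3.3, or on $d$ in Theorem 4.2, is optimal. Our bounds scale with the horizon, whereas those of Noarov et al. scale with the frequency of each event.

### 1.2. Related Work

Forecasting for downstream regret has been developed under full information (Kleinberg et al., 2023; Roth & Shi, 2024; Noarov et al., 2025; Rivkin et al., 2026). The closest work with limited feedback is by Farina & Perdomo (2026). They use importance sampling to obtain multicalibration when each outcome is either revealed or censored, and they also derive regret bounds from tests built on best responses. In our model the learner receives one scalar, and Theorem 4.5 rules out multicalibration at a $\sqrt T$ rate.

Incentivized exploration (Kremer et al., 2014) studies when agents will follow a recommended action. Ramalingam et al. (2026) connect it to swap regret, with one agent served per round. Our agents always follow the forecast, and the difficulty is that all of them receive the same one.

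**Bandit Regret Guarantees.** A single learner who chooses its own actions can obtain $\sqrt T$ swap regret over an explicit action set (Blum & Mansour, 2007), and oracle-efficient $\sqrt T$ external regret in linear bandits (Ito et al., 2019; Wei, 2026). Kontogiannis et al. (2026) study swap regret in combinatorial bandits. These algorithms do not address our problem, since the actions that different agents wish to try need not be best responses to a common forecast. Simchi-Levi & Wang (2023) prove a trade-off between regret and estimation error in stochastic bandits, and Theorem 4.5 rests on the same tension.

**Techniques.** Our one-round condition is a bound on an information ratio (Russo & Van Roy, 2016). Such bounds are known to yield adversarial guarantees (Lattimore & György, 2021; Foster et al., 2022; Xu & Zeevi, 2023). Section 2 implements this principle efficiently by extending the simulated play of Noarov et al. The main new steps are the two constructions that satisfy the condition for all agents at once, and the reduction of exponentially many actions to polynomially many tests. We credit further ingredients where they are used.

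## 2. General Framework and Algorithm

**Prediction with Bandit Feedback.** Let $\mathcal X$ be a context space and $\mathcal S\subseteq[-1,1]^d$ a convex compact state space. Agent $i\in[n]$ has a finite action set $\mathcal A_i\subset\mathbb R^d$. The utility of action $a$ in state $s$ is $\langle a,s\rangle\in[-1,1]$. Let $\mathrm{BR}_i(s)$ maximize this utility over $\mathcal A_i$, with a fixed rule for ties.

A *probe* is a pair $(\hat s,i)\in\mathcal S\times[n]$ consisting of a forecast and an agent to poll. We write $v=\mathrm{BR}_i(\hat s)$ for its polled action. Fix $T\ge2$ and a failure probability $\beta\in(0,1/2]$. In each round $t\in[T]$:

1. The learner sees a context $x_t$ and chooses a distribution over probes.
2. The adversary, knowing the past and this distribution, chooses $s_t\in\mathcal S$.
3. A probe $(\hat s_t,i_t)$ is drawn, and every agent $i$ plays $a_{t,i}=\mathrm{BR}_i(\hat s_t)$.
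4. The learner observes only a number $y_t\in[-1,1]$. Its mean, given everything so far, is $\langle v_t,s_t\rangle$, where $v_t=a_{t,i_t}$.

The report $y_t$ may be the exact utility or a single random sign.

**Definition 2.1** (Tests). A *test* is a function $g:\mathcal S\times\mathcal S\to[-1,1]$ of a forecast and a state that is affine in the state. A *test collection* has $F$ families, each with $K$ blocks of $B$ tests. We index its $N=FKB$ tests by $j=(f,k,o)$. The tests $g_{t,j}$ of round $t$ may depend on $x_t$ and on the learner's past.

In each round and at each forecast $\hat s$, exactly one block of each family is *active*, and the tests in its other blocks vanish. Let $e_{t,j}(\hat s)\in\{0,1\}$ indicate that test $j$ is active.

**Objective.** The learner wants to bound
$$
\mathrm{Err}_T=\max_{f}\sum_{k=1}^K\max_{o}\sum_{t=1}^T g_{t,(f,k,o)}(\hat s_t,s_t).
$$
For swap regret, a family will be an agent, a block an action it plays, and a test an alternative to that action. We drop the subscript $t$ when the round is fixed.

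Call positive weights $(w_j)$ *admissible* if $\sum_jw_j=K$ and $\sum_jw_je_j(\hat s)=1$ for every $\hat s$. Given such weights and *claims* $s^1,\dots,s^N\in\mathcal S$, put
$$
\bar s=\frac1K\sum_jw_js^j,\qquad z^j=s^j-\bar s,\qquad C=\sum_jw_jz^j(z^j)^\top .
$$
Then $\|a\|_C^2=\sum_jw_j\langle a,z^j\rangle^2$ measures how much the claims disagree about action $a$. Let $\nu_j=\sqrt{(z^j)^\top C^+z^j}$, where $C^+$ is the pseudoinverse. Each $z^j$ lies in the range of $C$, so
$$
|\langle a,z^j\rangle|\le\|a\|_C\,\nu_j\quad\text{for all }a,\qquad \sum_jw_j\nu_j^2=\operatorname{rank}C\le d. \tag{1}
$$

**Definition 2.2** (Responder). A *$\Gamma$-responder*, for $\Gamma\ge1$, maps any admissible weights and any claims to a finitely supported distribution $p$ over probes such that
$$
\sum_jw_j\,\mathbb E_p\,g_j(\hat s,s^j)\le\sqrt{\Gamma\;\mathbb E_p\|v\|_C^2}. \tag{2}
$$

### 2.1. General Algorithm with Bounds

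**OLO Primitives.** We use online gradient ascent for online linear optimization (OLO) over $\mathcal S$. Over $M$ affine rewards whose gradients have Euclidean norm at most $G$, its regret is at most $2G\sqrt{dM}$ (Zinkevich, 2003). Let $\Lambda$ bound the Euclidean norms of the actions and of the tests' gradients.

**First Step.** The learner cannot evaluate a test without seeing $s_t$. It instead keeps an observable *score* for each test and weights the tests by their scores. A score is the test's value at its own claim, plus its winnings on a bet about $y_t$, minus a fee that is quadratic in the stake.

**Second Step.** A score should not underestimate the true value of its test. We arrange this by giving each test a simulated adversary, which learns what to claim by playing against the responder.

Put
$$
L=\ln(2N/\beta),\qquad \gamma=\min\Big\{1,\sqrt{\tfrac{KL}{\Gamma T}}\Big\},\qquad \eta=\frac\gamma{100},\qquad \varepsilon=\frac1{KT},
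$$
and let $M=\lceil4d\Lambda^2(1+2/\gamma)^2/\varepsilon^2\rceil$.

---

**Algorithm 1** Prediction from Bandit Feedback

Initialize $R_j=0$ for every test $j$. In each round $t$:

1. Let $Z_{f,k}=\sum_oe^{\eta R_{(f,k,o)}}$ and $\Phi=\sum_f\prod_kZ_{f,k}^{1/K}$. Set
$$
w_{(f,k,o)}=\frac{\prod_{k'}Z_{f,k'}^{1/K}}{\Phi}\cdot\frac{e^{\eta R_{(f,k,o)}}}{Z_{f,k}}.
$$
2. Start a fresh copy of gradient ascent for each test. For $\tau=1,\dots,M$:
   - Take the claim $s^j_\tau$ from copy $j$, and form $\bar s_\tau$ and $z^j_\tau$.
   - Get $p_\tau$ from the responder.
   - Give copy $j$ the reward $s\mapsto\mathbb E_{p_\tau}\big[g_j(\hat s,s)-\gamma^{-1}\langle v,z^j_\tau\rangle\langle v,s\rangle\big]$.
3. Draw $\tau$ uniformly from $[M]$ and then $(\hat s_t,i_t)\sim p_\tau$. Both draws occur after the adversary's move. Observe $y_t$.
4. With $\delta_j=\langle v_t,z^j_\tau\rangle$, add to each $R_j$ the score
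$$
r_j=g_j(\hat s_t,s^j_\tau)+\frac{\delta_j\,(y_t-\langle v_t,\bar s_\tau\rangle)}{\gamma}-\frac{3\delta_j^2}{4\gamma}.
$$

---

The weights are admissible, because all blocks of a family have the same total weight and these totals sum to one over the families.

**Theorem 2.3** (Error of Algorithm 1). *Given a $\Gamma$-responder in every round, Algorithm 1 guarantees, with probability at least $1-\beta$,*
$$
\mathrm{Err}_T\le202\sqrt{\Gamma KT\ln(2N/\beta)}.
$$
*It makes $\mathrm{poly}(d,N,T,\Gamma,\Lambda)$ responder calls and projected gradient steps.*

*Proof.* We always have $\mathrm{Err}_T\le T$, so we may assume $KL\le\Gamma T$. Let $\mathbb E_t$ condition on everything up to and including the choice of $s_t$. Abbreviate $g_j^*=g_j(\hat s_t,s_t)$ and $e_j=e_j(\hat s_t)$.

**Step 1: Scores are optimistic.** By the choice of $M$, copy $j$ has average regret at most $\varepsilon$ to every state, including $s_t$. Since $y_t$ has conditional mean $\langle v_t,s_t\rangle$, this says
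$$
\mathbb E_t\Big[g_j^*-g_j(\hat s_t,s^j_\tau)-\gamma^{-1}\delta_j\big(y_t-\langle v_t,s^j_\tau\rangle\big)\Big]\le\varepsilon .
$$
Substituting $\langle v_t,s^j_\tau\rangle=\langle v_t,\bar s_\tau\rangle+\delta_j$ gives
$$
\mathbb E_t\Big[g_j^*-r_j+\frac{\delta_j^2}{4\gamma}\Big]\le\varepsilon. \tag{3}
$$

**Step 2: The weighted score is small.** The bets cancel, since $\sum_jw_j\delta_j=0$. For each $\tau$ we also have $\sum_jw_j\delta_j^2=\|v_t\|_C^2$, where $C$ is formed from the claims of iteration $\tau$. Apply (2) and the inequality $\sqrt{\Gamma V}\le\gamma\Gamma/2+V/(2\gamma)$, and average over $\tau$:
$$
\mathbb E_t\sum_jw_j\Big[r_j+\frac{\delta_j^2}{4\gamma}\Big]\le\frac{\gamma\Gamma}2. \tag{4}
$$

**Step 3: Summing over rounds.** Let $\zeta$ be either $r_j$ or $g_j^*-r_j$. Since $|\delta_j|\le2$, we have $|\zeta|\le2e_j+3.5|\delta_j|/\gamma$. Hence $|\eta\zeta|\le1$ and $\zeta^2\le8e_j+25\delta_j^2/\gamma^2$. The bound $e^x\le1+x+x^2$ on $[-1,1]$ yields
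$$
e^{\eta\zeta}\le1+\eta\Big(\zeta+\frac{\delta_j^2}{4\gamma}\Big)+8\eta^2e_j. \tag{5}
$$

By (3) and (5), the running product of $\exp(\eta(g_j^*-r_j)-\eta\varepsilon-8\eta^2\mathbb E_te_j)$ is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\beta/2$ the final scores satisfy, for all $j$,
$$
\sum_tg_{t,j}^*\le R_j+\frac L\eta+T\varepsilon+8\eta\sum_t\mathbb E_te_{t,j}. \tag{6}
$$

Let $\Phi_t$ be the value of $\Phi$ after round $t$, so that $\Phi_0=FB\le N$. The AM–GM inequality within each family gives $\Phi_t/\Phi_{t-1}\le K^{-1}\sum_jw_je^{\eta r_j}$. By (4), (5) and admissibility, the conditional mean of this ratio is at most $1+(\eta\gamma\Gamma/2+8\eta^2)/K$. So with probability at least $1-\beta/2$,
$$
\max_f\sum_k\max_oR_{(f,k,o)}\le\frac K\eta\ln\Phi_T\le\frac{KL}\eta+T\Big(\frac{\gamma\Gamma}2+8\eta\Big). \tag{7}
$$

Sum (6) over one test from each block of a family. The activity indicators of these tests sum to one in every round. Combining with (7),
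$$
\mathrm{Err}_T\le\frac{2KL}\eta+1+T\Big(\frac{\gamma\Gamma}2+16\eta\Big)\le202\sqrt{\Gamma KTL}.\qquad\square
$$

## 3. Bandit Prediction for Decision Making

An *event* is a map $E:\mathcal X\times\mathcal S\to[0,1]$, and we write $E_t=E(x_t,\hat s_t)$. Events can depend on any agent's action through the forecast. In particular, the *best-response event* $E_{i,a}$ is the indicator that $\mathrm{BR}_i(\hat s)=a$.

**Definition 3.1** (Regret; Experienced Bias). For an agent $i$, an event $E$ and an action $b\in\mathcal A_i$, let
$$
\mathrm{Reg}_i(E,b)=\sum_tE_t\langle b-a_{t,i},s_t\rangle,\qquad
\mathrm{XBias}_i(E)=\sum_tE_t\langle a_{t,i},s_t-\hat s_t\rangle .
$$
The agent's *regret conditional on $E$* is $\max_b\mathrm{Reg}_i(E,b)$. Its *swap regret* is $\sum_a\max_b\mathrm{Reg}_i(E_{i,a},b)$. Its *experienced bias* $\mathrm{XBias}_i(E)$ compares the utility it received with the utility it was promised.

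### 3.1. Swap and Conditional Regret for Many Agents

**Visible Tests.** Let $|z|_s=\max_i|\langle\mathrm{BR}_i(s),z\rangle|$. This is the largest effect that changing the state by $z$ has on a report available under forecast $s$. Call a test *visible* if
$$
g(\hat s,s)\le|s-\hat s|_{\hat s}+|s-\hat s|_s\qquad\text{for all }\hat s,s\in\mathcal S .
$$
The experienced-bias tests $\pm\frac12\langle\mathrm{BR}_i(\hat s),s-\hat s\rangle$ are clearly visible. So are the regret tests $\frac12\langle b-\mathrm{BR}_i(\hat s),s\rangle$ for $b\in\mathcal A_i$, because
$$
\langle b-\mathrm{BR}_i(\hat s),s\rangle\le\langle\mathrm{BR}_i(s)-\mathrm{BR}_i(\hat s),s\rangle\le\langle\mathrm{BR}_i(s)-\mathrm{BR}_i(\hat s),s-\hat s\rangle .
$$
The action $b$ has disappeared from the bound, so it does not matter whether any forecast induces it. Multiplying a test by an event preserves visibility.

Our responder publishes a random claim and polls the agent whose action is most disputed. For $K=1$ it is a form of Thompson sampling, and the use of (1) follows Russo & Van Roy (2016). For larger $K$ it samples from a stationary distribution, an idea from Blum & Mansour (2007).

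**Lemma 3.2.** *Every collection of visible tests has a $16d$-responder.*

*Proof.* Define $P_{jj'}=w_{j'}e_{j'}(s^j)$. By admissibility, $P$ is a stochastic matrix. Let $\pi$ be a stationary distribution, and note that $\pi_{j'}=\sum_j\pi_jP_{jj'}\le w_{j'}$. Put $\sigma_j=\max_i\|\mathrm{BR}_i(s^j)\|_C$. The responder draws $j\sim\pi$, forecasts $s^j$, and polls an agent attaining $\sigma_j$. Thus $\mathbb E_p\|v\|_C^2=\sum_j\pi_j\sigma_j^2$.

Since $s^{j'}-s^j=z^{j'}-z^j$, visibility and (1) give
$$
g_{j'}(s^j,s^{j'})\le e_{j'}(s^j)\,(\sigma_j+\sigma_{j'})(\nu_j+\nu_{j'}).
$$
The left side of (2) is therefore at most
$$
\sum_{j,j'}\pi_jP_{jj'}(\sigma_j+\sigma_{j'})(\nu_j+\nu_{j'})\le4\sqrt{\sum_j\pi_j\sigma_j^2}\,\sqrt{\sum_j\pi_j\nu_j^2}.
$$
Here we applied Cauchy–Schwarz to each of the four products, using that both marginals of $\pi_jP_{jj'}$ equal $\pi$. Finally, $\sum_j\pi_j\nu_j^2\le\sum_jw_j\nu_j^2\le d$. $\square$

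**Choosing the Tests.** Suppose each agent has $K$ actions, and let $\mathcal E$ be a finite collection of events. Create one family for each pair $(i,E)$, with one block for each $a\in\mathcal A_i$. Block $a$ is active when $\mathrm{BR}_i(\hat s)=a$. It contains the $K$ regret tests and the two experienced-bias tests of agent $i$, each multiplied by $E\cdot E_{i,a}$.

If only conditional regret is wanted, we use one block per family and multiply the same tests by $E$. Applying Theorem 2.3 and Lemma 3.2 to these two collections proves the following.

**Theorem 3.3** (Regret for Many Agents). *Consider $n$ agents with $K$ actions each, and let $L'=\ln(2nK|\mathcal E|/\beta)$. Each of the following guarantees is achieved by an instance of Algorithm 1, with probability at least $1-\beta$, simultaneously for all $i$ and all $E\in\mathcal E$.*

*(a) Swap guarantees:*
$$
\sum_a\max_b\mathrm{Reg}_i(E\cdot E_{i,a},b)\quad\text{and}\quad\sum_a|\mathrm{XBias}_i(E\cdot E_{i,a})|\quad\text{are }O\big(\sqrt{dKTL'}\big).
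$$

*(b) Conditional guarantees:*
$$
\max_b\mathrm{Reg}_i(E,b)\quad\text{and}\quad|\mathrm{XBias}_i(E)|\quad\text{are }O\big(\sqrt{dTL'}\big).
$$

*Both instances use $\mathrm{poly}(d,n,K,|\mathcal E|,T,\Lambda)$ arithmetic operations, event evaluations and projections onto $\mathcal S$.*

Taking $\mathcal E=\{1\}$ in part (a) gives the swap regret bound stated in the introduction.

### 3.2. The Price of a Public Forecast

The factor $\sqrt d$ may seem wasteful for agents with two actions. It is needed because a public forecast may be able to make only one agent explore at a time.

**Theorem 3.4.** *For $T\ge n\ge8$ and $d=2n$, there are a state space $\mathcal S$ and $n$ two-action agents with the following property. For every learner that forecasts in $\mathcal S$, some distribution of i.i.d. states gives some agent expected regret at least $\sqrt{nT}/(96\pi)$ to a fixed action. This holds even if every agent reports its exact utility in every round.*

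*Proof.* A state is a pair $(c,z)$ with $c\in[-\frac12,\frac12]^n$, with $z_i\ge-\frac23$ for all $i$, and with $\sum_i(z_i+\frac23)\le1$. Let $h=\frac1{8\pi}\sqrt{n/T}$. Agent $i$ has a safe action with utility $c_i$ and a risky action with utility $c_i+hz_i$.

At most one coordinate of $z$ is nonnegative, so each forecast makes at most one agent take its risky action. If $N_i$ counts the risky plays of agent $i$, then $\sum_iN_i\le T$.

Draw all $c_{t,i}$ independently with density $\varphi(c)=2\cos^2(\pi c)$ on $[-\frac12,\frac12]$. Under $\mathbb P_0$, every coordinate of $z$ is always $-\frac23$. Choose $i$ with $\mathbb E_0N_i\le T/n$, and let $\mathbb P_1$ differ from $\mathbb P_0$ only in that $z_i=\frac13$. With $k=\lfloor4T/n\rfloor\le T/2$, Markov's inequality gives $\mathbb P_0(N_i\le k)\ge\frac34$.

The reports from agent $i$'s risky plays can be generated in advance as an i.i.d. list. Its entries are shifted by $h$ under $\mathbb P_1$, and all other reports can be generated identically under the two laws. Whether $N_i\le k$ depends on this list only through its first $k$ entries. For one entry, the squared Hellinger distance is
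$$
\int\Big(\sqrt{\varphi(c)}-\sqrt{\varphi(c-h)}\Big)^2dc\le h^2\int\big((\sqrt\varphi)'\big)^2=\pi^2h^2 .
$$
Squared Hellinger distance is subadditive over independent entries, and its square root bounds total variation. The first $k$ entries are thus within total variation $\pi h\sqrt k\le\frac14$, and so $\mathbb P_1(N_i\le k)\ge\frac12$.

Under $\mathbb P_1$, the agent's regret to its risky action is exactly $(T-N_i)h/3$. Its expectation is at least $Th/12=\sqrt{nT}/(96\pi)$. $\square$

This matches Theorem 3.3 for $K=2$ up to logarithms. On the same instance, the full-information forecaster of Noarov et al. has swap regret $\widetilde O(\sqrt T)$. So does each agent if it runs its own two-armed bandit algorithm.

## 4. Conditional Regret for Combinatorial Agents

The algorithms of Section 3 maintain a test for every alternative action. We now remove this dependence on the number of actions, and also control the bias about actions that nobody takes.

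### 4.1. Setting: Combinatorial Optimization with Bandit Feedback

Let $\mathcal S=[-1,1]^d$ be the reward vectors of $d$ base elements. Each agent chooses from its own family of subsets of $[d]$, all of size at most $m\le d$. We divide utilities by $m$, so that $\mathcal A_i\subseteq\{0,1/m\}^d$ and $\|a\|_1\le1$. Bounds for undivided utilities are $m$ times larger.

The learner accesses $\mathcal A_i$ through an oracle that returns $\mathrm{BR}_i(s)$ for any $s\in\mathcal S$. By rescaling, this oracle maximizes any affine function over $\mathcal A_i$. Examples include paths in an acyclic network, spanning trees and matchings.

**Definition 4.1** (Bias; Margin). The *margin* against $b\in\mathcal A_i$ under forecast $\hat s$ is $\Delta_i(b,\hat s)=\langle\mathrm{BR}_i(\hat s)-b,\hat s\rangle\in[0,2]$. Let
$$
\mathrm{Bias}(E,b)=\sum_tE_t\langle b,s_t-\hat s_t\rangle,\qquad\mathrm{Margin}_i(E,b)=\sum_tE_t\,\Delta_i(b,\hat s_t).
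$$

These quantities decompose regret exactly:
$$
\mathrm{Reg}_i(E,b)=\mathrm{Bias}(E,b)-\mathrm{Margin}_i(E,b)-\mathrm{XBias}_i(E). \tag{8}
$$
Under full information, one makes both bias terms small and discards the margin. We use the margin to absorb bias. A route that was forecast to be an hour slower than the best one can be misjudged by ten minutes at no cost to the driver.

### 4.2. Conditional Regret via Unbiasedness up to the Margin

**Theorem 4.2.** *In the combinatorial setting, fix a finite event collection $\mathcal E$ and $\rho\in(0,1]$. There is a learner such that, with probability at least $1-\beta$, for all agents $i$, events $E\in\mathcal E$ and actions $b\in\mathcal A_i$,*
$$
|\mathrm{Bias}(E,b)|\le\rho\,\mathrm{Margin}_i(E,b)+\alpha,\qquad|\mathrm{XBias}_i(E)|\le\alpha,\qquad\mathrm{Reg}_i(E,b)\le2\alpha,
$$
*where*
$$
\alpha=O\bigg(d^3\log T\,\sqrt{\frac{mT}{\rho}\log\frac{nd|\mathcal E|T}\beta}\bigg).
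$$
*It uses $\mathrm{poly}(d,n,|\mathcal E|,T,1/\rho)$ oracle calls, event evaluations and arithmetic operations.*

The proof has two ingredients. The first is a responder for tests that compare bias with margin. The second reduces these tests to polynomially many.

**Exploring at the Cost of the Margin.** For $\theta\in(0,1]$, define
$$
D(\hat s,s)=\max_{i}\max_{b\in\mathcal A_i}\big(|\langle b,s-\hat s\rangle|-\theta\Delta_i(b,\hat s)\big).
$$
Best responses have margin zero, so $D\ge0$. Since $\|b\|_1\le1$, the function $D$ is $3$-Lipschitz in $\hat s$ for the $\ell_\infty$ norm. For each agent and each sign of the absolute value, the objective is affine in $b$. A maximizer can therefore be found with $O(n)$ oracle calls.

**Lemma 4.3.** *Suppose that every test satisfies $g_j\le D$, and that the set $J$ of tests active in the current round does not depend on the forecast. Then there is an oracle-efficient $(49dm/\theta)$-responder.*

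*Proof.* We have $\sum_{j\in J}w_j=1$. For $j\in J$, let $(i_j,b_j)$ attain $D(\bar s,s^j)$, and put $u_j=|\langle b_j,z^j\rangle|$. Then $D(\bar s,s^j)\le u_j$. Since $D\ge0$, we also have $\Delta_{i_j}(b_j,\bar s)\le u_j/\theta$.

Let $\chi_j\in\mathcal S$ be $+1$ on the support of $b_j$ and $-1$ elsewhere. Define
$$
\lambda_j=\min\{1,mu_j/\theta\},\qquad\hat s^j=(1-\lambda_j)\bar s+\lambda_j\chi_j .
$$
If $u_j>0$, then $b_j$ is the unique best response of agent $i_j$ to $\hat s^j$. Indeed, any other action $a$ of that agent has $\langle b_j-a,\chi_j\rangle\ge1/m$, so
$$
\langle b_j-a,\hat s^j\rangle\ge\frac{\lambda_j}m-(1-\lambda_j)\frac{u_j}\theta>0 .
$$

The responder plays the probe $(\hat s^j,i_j)$ with probability $\theta w_j/m$ for each $j\in J$. With the remaining probability it forecasts $\bar s$ and polls any agent. Let $U=\sum_{j\in J}w_ju_j$. Since $\|\hat s^j-\bar s\|_\infty\le2\lambda_j$, we have $\mathbb E_p\|\hat s-\bar s\|_\infty\le2U$. The Lipschitz bound gives
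$$
\sum_jw_j\,\mathbb E_p\,g_j(\hat s,s^j)\le\sum_{j\in J}w_jD(\bar s,s^j)+3\,\mathbb E_p\|\hat s-\bar s\|_\infty\le7U .
$$
By (1) and Cauchy–Schwarz,
$$
U^2\le d\sum_{j\in J:\,u_j>0}w_j\|b_j\|_C^2\le\frac{dm}\theta\,\mathbb E_p\|v\|_C^2 .
$$
Together these inequalities give (2). $\square$

**Testing a Few Actions at a Time.** Fix a pair $(i,E)$ and a constant $W_0\ge2$. Define the *allowance* of action $b$ after round $t$ by
$$
W_t(b)=W_0+\sum_{t'\le t}E_{t'}\,\Delta_i(b,\hat s_{t'}).
$$
This function is affine in $b$ and known to the learner. On $\mathcal A_i$ it is nondecreasing in $t$ and at most $(1+T)W_0$. Write $\tilde b=(b,1)$, and let $r\le d+1$ be the dimension of the span of these lifted actions.

We divide time into epochs, separately for each pair $(i,E)$. Let $W^k$ be the allowance at the start of epoch $k$. At that time we choose $b_{k,1},\dots,b_{k,r}\in\mathcal A_i$ so that every $b\in\mathcal A_i$ can be written as
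$$
\frac{\tilde b}{W^k(b)}=\sum_{\ell=1}^rc_\ell(b)\,\frac{\tilde b_{k,\ell}}{W^k(b_{k,\ell})},\qquad|c_\ell(b)|\le2. \tag{9}
$$
The epoch ends after the first round $t$ in which $W_t(b_{k,\ell})\ge2W^k(b_{k,\ell})$ for some $\ell$.

Property (9) defines an approximate barycentric spanner (Awerbuch & Kleinberg, 2008). Zhu et al. (2022) also rescale spanners by predicted gaps. To count epochs we use the characteristic function of a cone, known from the theory of barrier functions (Güler, 1996).

**Lemma 4.4.** *There are at most $1+(d+1)\log_2(1+T)$ epochs. The actions in (9) can be found with $\mathrm{poly}(d,\log T)$ oracle calls.*

*Proof.* Let $\mathcal C$ be the cone generated by the lifted actions, and regard each allowance as a linear function of $\tilde b$. Define
$$
\Psi(W)=\int_{\mathcal C}e^{-W(y)}\,dy\in(0,\infty),
$$
using Lebesgue measure on the span of $\mathcal C$.

Suppose that $W'\ge W$ on $\mathcal C$ and that $W'(b)\ge2W(b)$ for some action $b$. Every line parallel to $\tilde b$ that meets $\mathcal C$ does so in a half-line $\{y_0+\lambda\tilde b:\lambda\ge0\}$. Along it,
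$$
\int_0^\infty e^{-W'(y_0+\lambda\tilde b)}d\lambda=\frac{e^{-W'(y_0)}}{W'(b)}\le\frac12\cdot\frac{e^{-W(y_0)}}{W(b)} .
$$
By Fubini's theorem, $\Psi(W')\le\Psi(W)/2$. Thus every completed epoch at least halves $\Psi$. On the other hand, the final allowance is at most $1+T$ times the initial one on $\mathcal C$. By scaling, $\Psi$ shrinks by a factor of at most $(1+T)^r$ overall. Hence at most $r\log_2(1+T)$ epochs are completed.

To obtain (9), first find a basis of lifted actions by repeatedly maximizing and minimizing linear functions that vanish on the span found so far. For any basis, both $c_\ell(b)W^k(b)$ and $W^k(b)$ are affine in $b$. Two oracle calls therefore decide whether $|c_\ell(b)|>2$ for some $b$.

If so, replace $b_{k,\ell}$ by $b$. This more than doubles the volume spanned by the rescaled basis. The vectors $m\tilde b$ are integral and $\|\tilde b\|_2\le2$, so this volume always lies between $(m(1+T)W_0)^{-r}$ and $(2/W_0)^r$. The process stops after $O(d\log(mT))$ replacements. $\square$

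*Proof of Theorem 4.2.* Set
$$
K=1+\lceil(d+1)\log_2(1+T)\rceil,\qquad\theta=\frac\rho{8(d+1)K},\qquad\Gamma=\frac{49dm}\theta .
$$
Create one family for each $(i,E,\ell)$ with $0\le\ell\le r$. Its $K$ blocks correspond to the epochs of $(i,E)$, and the block of the current epoch $k$ is active. While active, this block contains the zero test and the two tests
$$
\tfrac14E(x_t,\hat s)\big(\pm\langle b_{k,\ell},s-\hat s\rangle-\theta\Delta_i(b_{k,\ell},\hat s)\big).
$$
For $\ell=0$, we use $\mathrm{BR}_i(\hat s)$ in place of $b_{k,\ell}$. There are $N\le3n|\mathcal E|(d+2)K$ tests. Put
$$
H=808\sqrt{\Gamma KT\ln(2N/\beta)},\qquad\alpha=4(d+1)H,\qquad W_0=\alpha/\rho .
$$
Since $\Gamma K=O(d^2mK^2/\rho)$, this $\alpha$ has the stated order.

All tests take values in $[-1,1]$ and are at most $D$. Theorem 2.3 and Lemma 4.3 give $\mathrm{Err}_T\le H/4$ with probability at least $1-\beta$. Assume this holds, and fix $(i,E)$. The family with $\ell=0$ gives $|\mathrm{XBias}_i(E)|\le H\le\alpha$.

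Let $Y_k$ be the sum of $E_t(s_t-\hat s_t)$ over epoch $k$. During that epoch, the allowance of $b_{k,\ell}$ grows by at most $W^k(b_{k,\ell})+2\le2W^k(b_{k,\ell})$. For each $\ell\ge1$, the bound on $\mathrm{Err}_T$ therefore implies
$$
\sum_k\Big(|\langle b_{k,\ell},Y_k\rangle|-2\theta W^k(b_{k,\ell})\Big)_+\le H,
$$
where the positive part comes from the zero test. All allowances are at least $W_0$, so
$$
\sum_k\frac{|\langle b_{k,\ell},Y_k\rangle|}{W^k(b_{k,\ell})}\le2\theta K+\frac H{W_0}=\frac\rho{2(d+1)} .
$$
Now take any $b\in\mathcal A_i$. Apply (9) in each epoch and use $W^k(b)\le W_T(b)$:
$$
|\mathrm{Bias}(E,b)|\le\sum_k|\langle b,Y_k\rangle|\le2W_T(b)\sum_{\ell=1}^r\sum_k\frac{|\langle b_{k,\ell},Y_k\rangle|}{W^k(b_{k,\ell})}\le\rho W_T(b).
$$
The right side equals $\alpha+\rho\,\mathrm{Margin}_i(E,b)$. The regret bound follows from (8).

Finally, $\Lambda=1$ is a valid norm bound, and projection onto the cube is coordinatewise clipping. The running time then follows from Theorem 2.3 and the two lemmas. $\square$

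### 4.3. The Margin Is Necessary

Margins sum to at most $2T$. Taking $\rho=T^{-1/3}$ in Theorem 4.2 thus bounds the bias about every action by $\widetilde O(\mathrm{poly}(d)\,T^{2/3})$, with no margin term. The next result shows that this endpoint, and the trade-off for $\rho\le1/2$, are optimal in $T$ and $\rho$ up to logarithms.

**Theorem 4.5.** *Let $d=m=n=1$ and $\mathcal A_1=\{0,1\}$, with exact reports. For $T\ge8$ and $\rho\in[0,\frac12]$, define*
$$
X=\max_{a\in\{0,1\}}\Big(|\mathrm{Bias}(E_{1,a},1)|-\rho\,\mathrm{Margin}_1(E_{1,a},1)\Big)_+ .
$$
*For every learner, some distribution of i.i.d. states gives*
$$
\mathbb EX\ge\tfrac1{200}\min\big\{\sqrt{T/\rho},\,T^{2/3}\big\}.
$$

*Proof.* Since $X$ is nonincreasing in $\rho$, we may assume $\rho\ge T^{-1/3}$. Put
$$
x=\frac{\sqrt{T/\rho}}{200},\qquad\mu_0=\frac1{8\sqrt{\rho^3T}},\qquad\mu_1=(1+6\rho)\mu_0\le\frac12 ,
$$
so that $\rho\mu_0T=25x$. Under $\mathbb P_h$, for $h\in\{0,1\}$, the states are independent signs with mean $-\mu_h$. Suppose for contradiction that $\mathbb E_hX\le x$ for both values of $h$.

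**Step 1: The learner rarely observes the state.** Let $N_1$ count the rounds in which the agent plays $1$. On those rounds, $\hat s_t\ge0$ and the margin against $1$ is zero. Hence $X\ge-\sum_{t:\,a_{t,1}=1}s_t$, and taking expectations gives $\mu_h\mathbb E_hN_1\le x$.

Let $\mathcal V$ be the learner's view, consisting of its randomness and its observations. Each observed sign contributes at most $(\mu_1-\mu_0)^2/(1-\mu_1^2)\le48\rho^2\mu_0^2$ to the relative entropy of $\mathbb P_0$ from $\mathbb P_1$. By the chain rule, the relative entropy between the two laws of $\mathcal V$ is at most $48\rho^2\mu_0x=0.03$. By Pinsker's inequality, their total variation distance is less than $1/8$.

**Step 2: The forecasts nevertheless identify the mean.** Let $Q=-\sum_{t:\,a_{t,1}=0}\hat s_t$. This equals $\mathrm{Margin}_1(E_{1,0},1)$ and is determined by $\mathcal V$. By the definition of $X$,
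$$
\Big|Q+\sum_{t:\,a_{t,1}=0}s_t\Big|\le\rho Q+X .
$$
Given $\mathcal V$, the unobserved states still have mean $-\mu_h$. Jensen's inequality therefore gives
$$
|Q-\mu_hT|\le\rho Q+Y,\qquad Y=\mathbb E_h[X\mid\mathcal V]+\mu_hN_1 .
$$
The variable $Y$ is nonnegative with mean at most $2x$, so $Y\le8x$ with probability at least $3/4$. Under $\mathbb P_0$, this event implies
$$
Q\le\frac{\mu_0T+8x}{1-\rho}\le(1+2\rho)\mu_0T+16x=\mu_0T+66x .
$$
Under $\mathbb P_1$, it implies
$$
Q\ge\frac{\mu_1T-8x}{1+\rho}\ge(1+3\rho)\mu_0T-8x=\mu_0T+67x .
$$
The two laws of $\mathcal V$ are thus at total variation distance at least $1/2$, contradicting Step 1. $\square$

At $\rho=0$, the variable $X$ is the largest absolute bias conditional on a best-response event. This is the bias through which Noarov et al. bound swap regret. Under bandit feedback its worst-case expectation is $\Omega(T^{2/3})$, while Theorem 3.3 gives the same agent $\widetilde O(\sqrt T)$ swap regret.
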